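\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\DD}{\mathbb{D}}

\title{A Necessary and Sufficient Condition for the Double Unicast Problem at Rate $(1,2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which directed acyclic networks with unit-capacity edges support two unicast sessions at the rate-pair $(1,2)$. This pair lies in the capacity region, with non-linear codes of any length and vanishing error allowed, if and only if the messages and edges can be arranged in a matroid of rank three that respects the network. In that case a linear code of length two achieves the pair over every sufficiently large prime field. Deciding achievability is therefore in NP. Unlike the rate-pair $(1,1)$, for which XOR coding suffices, the pair $(1,2)$ cannot always be achieved by scalar linear codes, or by linear codes in characteristic two.
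\end{abstract}

\section{Introduction}
Network coding began with the multicast theorem of Ahlswede et al.~\cite{acly}, and linear codes were soon shown to attain the multicast capacity~\cite{lyc,km}. Much less is known when terminals want different messages. For two unicast sessions at rate $(1,1)$, Wang and Shroff~\cite{ws} found a path-based condition. Shenvi and Dey~\cite{sd} then settled this case for arbitrary vector codes. If both sessions are connected, $(1,1)$ fails exactly when one edge disconnects both sessions and one of the two cross pairs, and otherwise XOR coding achieves it.

No comparable theory exists for general rate-pairs. Kamath et al.~\cite{katw} proved that two unicast sessions are as hard as any number of them. In particular, linear codes do not suffice, and the linear programming bound~\cite{yeung} given by the Shannon inequalities is not tight. See~\cite{fc} for related results. It is pointed out in~\cite{katw} that even the next rate-pair, $(1,2)$, had not been characterized, and that edge-cut bounds already fail there.

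Partial results on this pair are known. Huang and Ramamoorthy~\cite{hr} showed that min-cuts $1$ and $3$ are sufficient. The closest work is that of Song et al.~\cite{song}. They characterized \emph{linear} solvability at rate $(1,2)$ under the assumption that the min-cut from the two sources to the second terminal is three.

We characterize the rate-pair $(1,2)$ for all directed acyclic networks with unit-capacity edges. The result has three features: (i) it assumes nothing about the cuts, (ii) its converse holds for non-linear codes with vanishing error, and (iii) it shows that linear codes of length two are enough. Our condition is a finite combinatorial certificate, though not a list of forbidden cuts.

We use several known tools. Matroidal networks are due to Dougherty et al.~\cite{dfz}. Generic codes come from~\cite{lyc,km}, and our use of them is related to the region decomposition of~\cite{song}. Passing from skew fields to matrix codes is standard, see~\cite{pvz}. Our two examples adapt the non-Fano~\cite{dfz} and non-Pappus~\cite{esg} networks to a double unicast with three symbols.

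Section~\ref{sec:not} fixes the notation and Section~\ref{sec:res} states the results. They are proved in Sections~\ref{sec:proof} and~\ref{sec:ex}. Section~\ref{sec:conc} concludes.

\section{Notations and Terminology}\label{sec:not}
A double-unicast network is a directed acyclic multigraph with sources $s_1,s_2$ and terminals $t_1,t_2$. Every edge carries one symbol per use. The messages are independent and uniform, and $t_i$ demands the message of $s_i$. The \emph{capacity region} is the closure of the set of rate-pairs achievable with vanishing error by codes of any length over any finite alphabet.

At rate $(1,2)$, let $x$ be the symbol of $s_1$, and let $Y=\{y_1,y_2\}$ be the symbols of $s_2$. The \emph{items} of the network are these three \emph{source items} and the edges reachable from a source. The set $P(e)$ of \emph{parents} of an edge consists of the items available at its tail. The sets of items available at $t_1$ and $t_2$ are denoted by $A$ and $B$.

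An \emph{instance} is any finite acyclic system of items and parents of this kind. Paths and arcs run from parents to children, and terminals count as children. The \emph{closure} $\cl(S)$ is the set of items that $S$ separates from the source items, including $S$ itself. Put $U=\cl(Y)$. Items are ordered topologically, with $y_1,y_2$ first, then the rest of $U$, then $x$.

A \emph{polymatroid solution} is a monotone submodular function $h$ on sets of items such that $h(\emptyset)=0$, $h(e)\le1$ for every item, $h(x,Y)=3$, and
\[
h(e\mid P(e))=h(x\mid A)=h(Y\mid B)=0
\]
for every non-source item $e$. Here $h(S\mid T)=h(S\cup T)-h(T)$. If $h$ is integer-valued, it is the rank function of a matroid of rank three, and we call it a \emph{matroid solution}.

\section{Main Results}\label{sec:res}
\begin{theorem}\label{th:main}
For a directed acyclic double-unicast network with unit-capacity edges, the following are equivalent.
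\begin{itemize}
\item[(i)] The rate-pair $(1,2)$ lies in the capacity region.
\item[(ii)] The network has a polymatroid solution.
\item[(iii)] The network has a matroid solution.
\item[(iv)] For all but finitely many primes $p$, a linear code of length two over $\mathbb F_p$ achieves $(1,2)$ with zero error.
\end{itemize}
\end{theorem}

A matroid of rank three is specified by a list of triples, which can be checked in polynomial time. This gives the following.

\begin{corollary}
Deciding whether $(1,2)$ lies in the capacity region of such a network is in NP.
\end{corollary}

\begin{theorem}\label{th:ex}
Among the networks satisfying these conditions, one has no linear solution of any length in characteristic two, and another has no scalar linear solution over any field.
\end{theorem}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\subsection{Proof of necessity}
Assume (i), and take codes whose rates tend to $(1,2)$ and whose error probabilities tend to zero. Split the second message into two halves, and normalize all joint entropies by the capacity of an edge. By Fano's inequality, any limit point is a polymatroid solution. So (i) implies (ii). The implications (iii)$\Rightarrow$(ii) and (iv)$\Rightarrow$(i) are immediate.

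\subsection{Proof of sufficiency}
Let $\DD$ be the skew field of quaternions over the field of rational functions over $\mathbb Q$ in countably many indeterminates. A \emph{code} assigns to each item a vector $v_e\in\DD^3$. The source items get a basis, and every other item gets a left linear combination of its parents' vectors. The code is a \emph{solution} if the span of $A$ contains $x$ and the span of $B$ contains $Y$.

We will prove that \emph{every instance with a polymatroid solution has a solution over $\DD$}. The ranks of such a solution give (iii). For (iv), substitute rational numbers for the indeterminates, avoiding zeros of denominators. Then reduce modulo an odd prime $p$ that divides no denominator. The quaternions over $\mathbb F_p$ are the $2\times2$ matrices over $\mathbb F_p$, so this is a code of length two.

We may assume that $h(e)=1$ for every item. Indeed, process the items in order and replace $h(S,e)$, for $e\notin S$, by
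\[
\min\{h(S,e)+1-h(e),\ h(S,P(e))\}.
\]
This merges $e$ with an element of rank $1-h(e)$ placed freely on $P(e)$, and is again a polymatroid~\cite{lov}.

Call $e$ \emph{pure} if $h(e\mid Y)=0$. If $e$ and the items of $T$ are pure and $h(e\mid T,a)=0$, then $1\ge h(a\mid T)=h(e\mid T)+h(a\mid e,T)$. Hence
\begin{equation}\label{eq:trade}
h(e\mid T)\le 1-h(a\mid Y).
\end{equation}

\subsubsection{Generic codes}
We view nonzero vectors as points of the projective plane over $\DD$, and write $Y$ also for the line $y_1y_2$. In a given code, an item is \emph{clean} if its vector lies in $Y$, and \emph{dirty} otherwise. The \emph{direction} of a line other than $Y$ is its point on $Y$.

An instance is \emph{branching} if every non-source item has at least two parents. To \emph{identify} $b$ with an earlier item $z$ means to contract $\cl(z,b)$ to the single item $z$. This keeps an instance branching.

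For a branching instance and a set $K$ of items with $x\notin K$, the code $\cC(K)$ is built in order. An item outside $K$ is \emph{generic}: its coefficients have fresh indeterminates as coordinates. An item of $K$ is \emph{cleaned}: it gets a generic clean vector in the span of its parents. Cleaning has no effect on an item whose parents are clean. A cleaned item \emph{lands on} an earlier item if the two are at the same point. The following facts are used throughout.

(F1) A generic item lies in a subspace determined before it only if all its parents do. Hence the items on a line lie in the closure of the first two that span it and the non-generic items on it. We call this \emph{tracing back}. In $\cC(K)$ no vector is zero, and an item is dirty exactly when a path from $x$ to it avoids $K$. Dirty items are at distinct points.

(F2) In $\cC(\emptyset)$ all items are at distinct points. A line of $\cC(\emptyset)$, viewed as a set of items, is called a \emph{line of the instance}. It is the closure of its first two items, its \emph{generators}; the other items are \emph{interior}. Let $W(e)$ be the span of $P(e)$ in $\cC(\emptyset)$. An item $e$ is interior to no line except $W(e)$.

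(F3) Suppose that the first two items on a line of $\cC(K)$ are dirty. Then its direction differs from every point determined before the second of them.

(F4) Suppose that some items are independent in $\cC(\emptyset)$. If they receive any independent vectors and the rest of their closure is generic, then the ranks inside that closure are as in $\cC(\emptyset)$. By Menger's theorem, such items are joined to the source items by disjoint paths.

Suppose that $B$ spans a line $L\neq Y$ of the instance with $x\notin L$. Let $e_1,e_2$ be its generators, in order, and let $L^\circ$ be its interior. By the choice of generators,
\begin{equation}\label{eq:gen}
P(e_2)\not\subseteq\cl(e_1,n)\quad\text{for every $n$ before $e_2$.}
\end{equation}
Put $\cC_0=\cC(\{e_1,e_2\})$. If $B$ spans $Y$ or the plane, put $L=\emptyset$ and $\cC_0=\cC(\emptyset)$. With a polymatroid solution these are the only possibilities, since $h(B,x)=3$, and the items of $L$ are pure.

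\begin{claim}\label{c:t2}
Either $\cC_0$ satisfies $t_2$, or the instance is \emph{tied}. This means that $e_1$ and $e_2$ land on the same $u\in U$, and
\begin{equation}\label{eq:tied}
P(e_1)\subseteq\ell_1=\cl(u,a_1),\quad P(e_2)\subseteq\ell_2=\cl(u,e_1,a_2),
\end{equation}
where $a_1\ne a_2$ are the first dirty items on two lines through $u$. In the tied case, $\cC_j=\cC(\{e_1,e_2,a_j\})$ satisfies $t_2$ whenever $a_j\neq x$.

If a branching instance has a polymatroid solution, then some $\cC(K)$ satisfies $t_2$ and has a dirty item in $A$.
\end{claim}
\begin{IEEEproof}
If $e_1,e_2$ are at different points, use (F4). Otherwise $P(e_2)$ lies on a line other than $Y$ through $e_1$. Suppose that $e_1$ did not land. By (F3), either $e_1$ is one of the first two items on that line, or the line is $W(e_1)$. Both contradict the choice of generators. So $e_1$ lands on some $u\in U$, and tracing back gives (\ref{eq:tied}).

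In $\cC_j$ the item $a_j$ does not land on $u$, since its parents are not on a line through $u$. So $e_j$ is a generic point of $Y$, and by (\ref{eq:gen}) the points $e_1,e_2$ differ.

For the last statement, $A$ has a dirty item whenever $h(K\mid Y)<1$, since otherwise $A\subseteq\cl(Y,K)$. In the tied case $h(e_1\mid u)+h(e_2\mid u,e_1)=1$, so (\ref{eq:trade}) gives $h(a_j\mid Y)<1$ for some $j$.
\end{IEEEproof}

\subsubsection{Three tools}
The first tool cancels interference at $t_1$.

\begin{claim}\label{c:control}
Let $v$ be a generic vector of $Y$. Suppose that $v_a=\alpha_a+\rho_av$ for $a\in A$, where the $\alpha_a,\rho_a$ do not depend on $v$ and some $\rho_a\ne0$. If $A$ spans the plane or a line missing $v$, then for some $\lambda\in\DD$ the span of the vectors $\alpha_a+\rho_a\lambda v$ contains $x$.
\end{claim}
\begin{IEEEproof}
Only the case of a line needs proof. The combinations $\sum\kappa_av_a$ with $\sum\kappa_a\rho_a=0$ form a nonzero subspace that does not depend on $v$. It is not the whole line, which does depend on $v$, so it is a point $\pi$. If $\pi=x$ we are done. Otherwise take $a$ with $\rho_a\neq0$, and choose $\lambda$ so that $\alpha_a+\rho_a\lambda v$ is on the line $x\pi$. This vector is not a multiple of $\pi$, because $v$ is not on the line spanned by $A$.
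\end{IEEEproof}

The second tool uses $h$ to decide where a code should be specialized. Given $D\in U\cup\{x\}$, the \emph{leader} of a line through $D$ is its first item other than $D$.

\begin{claim}\label{c:ladder}
Let $Q$ span a line of a branching instance that misses $D$, and let $h(D\mid Q)=0$. Then one of the following exists.

\emph{A merge:} items $z$ before $b$ such that $W(b)$ is a line containing $z$, $h(z,b)<2$, $Q\not\subseteq\cl(z,b)$, and identifying $b$ with $z$ puts $Q$ on a line through $D$. If $D=x$, there is moreover an item $p$ with $z\in\cl(x,p)$, $Q\subseteq\cl(x,p,b)$ and $h(x,p,b)\le2$, and $p$ is a leader if $z\neq x$.

\emph{An alignment:} a line $\Lambda$ through $D$, and a non-source leader $m$ later than that of $\Lambda$, such that $Q\subseteq\cl(\Lambda,m)$ and $h(\Lambda,m)\le2$. Moreover, $W(m)$ is the plane or a line containing no item of $\Lambda$.
\end{claim}
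\begin{IEEEproof}
We maintain sets $S_1,S_2$ on different lines through $D$, with $Q\subseteq\cl(S_1,S_2)$ and $h(S_1,S_2)\le2$. Each is either a whole line or of the form $\{D,q\}$. We start with the two generators of the line of $Q$.

Consider $S_i=\{D,q\}$. If $h(D,q)=2$, or if $\cl(D,q)$ is the whole line, replace $S_i$ by that line. Otherwise $D$ and $q$, taken in order, form a merge.

When both sets are lines, let $m$ be the later leader and let $\Lambda$ be the other line. The item $m$ is not a source item, since otherwise $h(S_1,S_2)=3$. If this is not an alignment, then $W(m)$ is a line containing some $z\in\Lambda$. By (F2), $z$ is a generator of $W(m)$ or the leader of $\Lambda$, so it precedes $m$.

If $h(z,m)<2$ we have a merge. Here $Q\not\subseteq\cl(z,m)$, because $m$ is not later than both generators of the line of $Q$. If $h(z,m)=2$, then $h(W(m)\mid z,m)=0$. If $z$ is a generator of $W(m)$, continue with $\Lambda$ and the other generator. If it is not, continue with the two generators of $W(m)$. The later leader moves earlier, so the process stops.
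\end{IEEEproof}

The third tool is the only place where non-commutativity is needed. Consider a sequence of points that begins with $x$ and some generic points of $Y$. It continues with points off $Y$, each generic in the plane or on a line through two earlier points. We also allow one \emph{special} point $Z$. It is the direction of a line whose first two points $c,d$ are off $Y$, and it is inserted right after $d$.

\begin{claim}\label{c:conc}
If three distinct lines, each through two points of the sequence, meet at a point $w\notin Y$, then $w$ belongs to the sequence.
\end{claim}
\begin{IEEEproof}
Suppose not, and consider the line whose second point comes last. It is unique, since a shared second point would be $w$. So $w$ is determined before that point, which must then lie on a predetermined line. By (F1) it is not generic, so it is $Z$. This proves the claim for sequences without $Z$, even when $Y$ is one of the lines.

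Write that line as $aZ$. If both other lines were determined before $d$, then so would be $Z$, contrary to (F3). So one of them is $a'd$, with second point $d$, and the other, $k$, is determined before $d$. The point $d$ is generic on a line $N$, since otherwise moving it along $a'd$ would move $Z$ and fix $w$. The perspectivities $N\to k\to Y\to N$ with centres $a',a,c$ therefore compose to the identity. The centres are distinct, and none lies on either of its two lines. All these objects precede $Z$.

Suppose that $N,k,Y$ form a triangle, with vertices $w_1=N\cap k$, $w_2=k\cap Y$ and $w_3=Y\cap N$. Following each vertex around the cycle gives $w_1\in ac$, $w_2\in ca'$ and $w_3\in a'a$. By the case without $Z$, the vertices belong to the sequence. Each centre is on two of these three lines, so the last of the six points is a vertex. By symmetry we may scale so that $w_1=a+c$, $w_2=c+a'$ and $w_3=a'+\lambda a$, with $\lambda$ generic. The perspectivities then give
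\begin{align*}
w_1+tw_3&\mapsto(1+t\lambda)w_1-t\lambda w_2\\
&\mapsto w_2-(1+t\lambda)w_3\mapsto w_1+\lambda^{-1}t\lambda\,w_3 .
\end{align*}
This is not the identity, since $\lambda$ is not central.

Suppose instead that $N,k,Y$ are concurrent. Their common point belongs to the sequence. Take affine coordinates $(\xi,\eta)$ with $Y$ at infinity, in which $N$ and $k$ are the vertical lines $\xi=n$ and $\xi=l$. Up to translation, the distinct $\xi$-coordinates in the sequence are independent and generic. Put $\kappa=(l-a_\xi)(n-c_\xi)^{-1}$. The identity requires $\kappa=1$ if $a'\in Y$, which is impossible as $l\ne n$. If $a'\notin Y$, it requires $\kappa=(l-a'_\xi)(n-a'_\xi)^{-1}$. Specializing to commuting variables and comparing linear factors gives $a_\xi=a'_\xi=c_\xi$.

The identity then also requires $a_\eta-a'_\eta=\kappa(c_\eta-a'_\eta)$. Consider the last among $a,a',c$ and the first affine points of $N$ and $k$. If it is a centre, its $\eta$-coordinate is generic. Otherwise it makes $\kappa$ generic. In both cases the equation fails.
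\end{IEEEproof}

\subsubsection{A minimal counterexample}
Let $\cN$ have a polymatroid solution but no solution. Choose it with the fewest items, and then with the fewest arcs leaving items outside $U$. Below, $\{e,e'\}$ denotes $\{e_1,e_2\}$ in either order.

(R1) \emph{$\cN$ is branching.} An item with one parent could be replaced by that parent.

(R2) \emph{Every non-source item has two children or belongs to $B$.} Otherwise delete it and pass its parents to its child, if it has one. In a solution of the smaller instance, the contribution of these parents is one vector, which the deleted item can carry. In particular, every non-source item is an ancestor of $t_2$.

(R3) \emph{$x\notin A$ and $|A|\ge2$.} The first part follows from Claim~\ref{c:t2}. If $A=\{g\}$, then $h(g\mid x)=0$. We could replace $A$ by $P(g)$ and give the other children of $g$ the parent $x$.

We order $e_2$ and then $L^\circ$ last. An item \emph{reaches} $t_1$ if it has a path to $t_1$ whose later items avoid $L$. An item of $L$ that reaches $t_1$ is said to \emph{leak}. Applying (R2) to a last descendant gives the following.

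(R4) \emph{If $L\neq\emptyset$ and a non-source item outside $L$ does not reach $t_1$, then it or one of its descendants is a common parent of $e_1$ and $e_2$.} So a non-leaking item of $L$ has no child outside $L\cup\{t_2\}$. Also, $e_2$ and the items of $L^\circ$ can leak only by belonging to $A$.

An item $a$ is \emph{essential} if every path from $x$ to $t_1$ that avoids $L$ contains it. Then $h(a\mid Y)=1$.

(R5) \emph{If $P(e)\subseteq\cl(u,a)$, with $u\in U$ and $a$ essential, then $e$ does not leak.} By (\ref{eq:trade}), $h(e\mid u)=0$. So $u$ could replace $e$ as a parent outside $L\cup\{t_2\}$. In any solution of the new instance $a$ is dirty, so $e$ is a nonzero multiple of $u$. That solution would solve $\cN$.

(R6) \emph{If $e\notin P(e')$ and no item of $L\setminus\{e'\}$ leaks, then $e$ has no pure parent $a$ with $h(a,e')=2$.} Otherwise delete $L\setminus\{e'\}$ and replace $B$ by $\{a,e'\}$. A solution extends to $\cN$ by putting $v_e=v_a$.

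\begin{claim}\label{c:exact}
Let $u\in U$, $P(e)\subseteq\cl(u,e',a)$ and $P'=P(e')\setminus\{e\}$. Suppose that $P'\cup\{u\}\subseteq\cl(S)$, where $h(S)\le2$ and $h(S,Y)=3$.

(i) The item $a$ is pure, and $h(u\mid P')=0$.

(ii) If $a\in P(e)$ and no item of $L\setminus\{e'\}$ leaks, then $e\in P(e')$ and $e'$ leaks.
\end{claim}
\begin{IEEEproof}
The set $P'\cup\{e\}$ determines $Y$, so $h(e\mid S)=1$. Thus $h(u\mid P')=h(u\mid P',e)=0$ and $h(u,e)=2$. If $e\notin P(e')$, then $u$ and $e'$ are determined both by $S$ and by $Y$, so submodularity gives $h(u,e')=1$. In either case $h(e\mid u,a)=0$. Hence $a$ is pure and $h(u,a)=2$.

If the conclusion of (ii) fails with $e\notin P(e')$, we contradict (R6). If it fails with $e'$ not leaking, delete the arc from $e$ to $e'$ and let $e'$ be a copy of $u$ in $h$. The reduction in (R6) then applies.
\end{IEEEproof}

\begin{claim}\label{c:untied}
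$\cN$ is not tied.
\end{claim}
\begin{IEEEproof}
Suppose it is. Call $j$ \emph{open} if $a_j$ is not essential. By the proof of Claim~\ref{c:t2}, some $j$ is open. For open $j$ write $e=e_j$ and $a=a_j$, use primes for the other index, and put $P'=P(e')\setminus\{e\}$.

Use $\cC_j$, but give $e'$ generic coefficients that cancel $a'$ identically. Then $v_{e'}=\alpha v_u+\tau v_e$ with $\alpha\neq0$. Let $\Phi_1$ consist of $L^\circ$ and the interior items of $\ell_1$ that are not proper descendants of $e_1$. Let $\Phi_2=\ell_2\setminus(\cl(u,e_1)\cup\{a_2\})$. The items of $\Phi_j$ carry independent generic vectors of $Y$. Call $d\in\Phi_j$ \emph{direct} if it has a path to $t_1$ whose later items avoid $\Phi_j\cup L$.

\emph{Step 1: a direct item is a generator of the line of $A$.} Fix the vectors of $\Phi_j\setminus\{d\}$ and the coefficients of the items outside $\Phi_j$. Scaling the arcs from $d$ to items outside $\Phi_j$ does not harm $t_2$. By Claim~\ref{c:control}, $A$ must therefore lie on a line through $d$. Tracing back shows that $A$ spans a line $\cl(g,d)$ of $\cN$, with $g$ dirty.

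\emph{Step 2: there is no direct item.} Otherwise choose $j$ and $d$ with $d$ as late as possible. The item $e'$ does not leak. Indeed, if $e'=e_2$ it is not on the line $gd$, and if $e'=e_1$ then (R5) and Step 1 would make it $g$ or $d$. So, after scaling,
\[
v_g=x+\iota+\rho v_d ,
\]
where $\iota\in Y$ does not depend on the vectors of $\Phi_j$. If $\iota=0$, the code is a solution.

Otherwise put $v_d=\iota$ and choose the later items of $\Phi_j$ generically. This satisfies $t_1$. If $d\notin L^\circ$, it satisfies $t_2$ unless $e$ falls on $u$. If $d\in L^\circ$, it satisfies $t_2$ unless $d$ and $e'$ are both at $u$ and $B\subseteq\cl(d,e')$. So $\iota$ is a multiple of $v_u$, and
\[
g\in\cl(x,u,d),\qquad B\subseteq\cl(u,d,P').
\]

Now keep $v_d$ generic, and move $g$ to a dirty point of the line $xd$. This is possible because $P(g)$ is not on a line through $d$, and it satisfies $t_1$. If $g$ is an ancestor of $a$, then $g\in\cl(x,u)$, so $a$ is unchanged modulo $u$. Hence $t_2$ is satisfied unless $g\in\ell'\setminus\{a'\}$.

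In that case the other index is not open. If it were, $g$ would be direct for it and so precede $d$, giving $g\in\cl(x,u)$ and $a'=x$. Choose the items after $g$ generically, cleaning $a$ and $e'$. By tracing back and (\ref{eq:gen}), $t_2$ fails only if $P'\subseteq\cl(x,g,d)$. If $d=e$, then $B\subseteq\cl(x,g,d)$. If $d\ne e$, then $e$ does not leak, and Claim~\ref{c:exact}(i) with $S=\{u,a'\}$ gives $h(u\mid P')=0$. Either way $x,g,d$ determine $B$. This is impossible, as $h(x,g,d)=h(g,d)\le2$.

\emph{Step 3.} The only possible common parent of $e_1,e_2$ is $u$. By (R4) and Step 2, for each open $j$ we have $\Phi_j\subseteq L$ and $a_j\in P(e_j)$, and $a_j$ reaches $t_1$.

Suppose that only one index is open. Claim~\ref{c:exact}(ii) gives $e=e_1\in P(e_2)$ and $e_2\in A$. The span of $P(e_2)$ contains $e_1$ and $u$. So we can put $e_2$ at the direction of $xg$, for a dirty $g\in A$. Since $e_1$ is generic and does not leak, this is a solution.

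Suppose that both are open. The set $P(a_1)\cup\{u\}$ spans the plane, so there are three disjoint paths from the source items to it, one ending at $u$. Let $r$ be the last item of $U$ on the other path that starts in $Y$. Route independent symbols to $u$ and $r$, and put $v_{e_2}=v_u$. Let the items outside $U\cup L$ mix generically, using no item of $U$ except $r$. Then $a_1$ can decode $r$ and pass it to $e_1$. A generic combination of $A$ has the form $\gamma x+\beta v_r$ with $\gamma\neq0$, because $a_1$ is not essential. As $a_1$ reaches $t_1$, scaling its arcs other than the one to $e_1$ makes $\beta=0$. This is a solution.
\end{IEEEproof}

\begin{claim}\label{c:leak}
An item that lands in $\cC_0$ does not leak.
\end{claim}
\begin{IEEEproof}
\emph{(a) Suppose that $e$ lands on $u\in U$ and leaks.} Then $W(e)=\cl(u,a)$, and $a$ is not essential by (R5). If $a$ is cleaned as well, $e$ becomes a generic point of $Y$ and $t_2$ is satisfied. As in Step 1 above, Claim~\ref{c:control} shows that $A$ spans a line $\cl(g,e)$ of $\cN$, with $g$ dirty. Since $h(x,g,e)\le2$,
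\begin{equation}\label{eq:nocut}
P(e')\not\subseteq\cl(x,g,e).
\end{equation}

Let $g^*$ be the first dirty item on the line $ug$ in $\cC_0$. Then $g^*\ne x$, or $\cC_0$ would be a solution. Move $g^*$ to a dirty point of $xu$, keep $e$ at $u$, and clean $e'$. This satisfies $t_1$. So $e'$ falls on $u$, and as $\cN$ is not tied, tracing back gives
\begin{equation}\label{eq:cut}
P(e')\subseteq\cl(x,g^*,u,e).
\end{equation}
Hence $h(g^*,u,e)=3$, and $a$ is pure by (\ref{eq:trade}).

Suppose that $a\in\cl(x,g)$. Then $h(x,a,e)\le2$, so $h(a,e)=1$. Identify $e$ with $a$ and apply Claim~\ref{c:t2}. In the resulting code $a$ is clean, the span of $P(e)$ contains $a$, and $A$ spans the line $xg$. This solves $\cN$. So $a\notin\cl(x,g)$.

Fix a generic point $o\in Y$. Clean $a$ and $e'$, put $e$ at $o$, and put $g$ at a generic available point of $xo$. Suppose that $g$ is not an ancestor of $a$, or that $P(g)$ is not on a line through $x$. In the second situation $g$ is still generic in the span of its parents. In both, $a$ is at neither $u$ nor $o$, so $o$ is available to $e$. By (\ref{eq:gen}) and (\ref{eq:nocut}), $e'$ is not at $o$, and we have a solution.

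Otherwise $g$ is an ancestor of $a$ and is interior to a line through $x$. This line misses $u$, and $g=g^*$. Leave $g$ generic, clean $a$ and $e'$, and put $e$ at the direction $o$ of this line. Trace back inside the closure in (\ref{eq:cut}), where $x,g,u$ are independent. Again (\ref{eq:gen}) and (\ref{eq:nocut}) show that $e'$ is not at $o$, and we have a solution.

\emph{(b) Suppose that $e_2\in A$ lands on $c\notin U$.} Then $c\in\cl(U,e_1)\setminus L$. So $e_1$ leaks and, by (a), does not land. Thus $P(c)$ spans $Y$, and $W(e_2)=\cl(c,a)$ for some $a$.

Take a dirty $g\in A$. With all other coefficients fixed, write $v_g=x+\iota+\rho v_c$. If $\iota=0$ we have a solution. If $\iota$ is independent of $v_{e_1}$, we get one by putting $v_c=\iota$. If $g\in\cl(x,c,e_1)$, we get $\iota=0$ by not using $e_1$ inside this closure. By tracing back, the remaining possibility is that $W(e_1)=\cl(x,n)$ and $g\in\cl(x,n,c)$.

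As $A$ does not span the plane, $A\subseteq\cl(g^*,c,e_2)$, where $g^*\in\cl(x,n,c)$ is the first dirty item on the line $cg$. Moving $g^*$ to a dirty point of $xc$ gives a solution unless $P(e_1)\subseteq\cl(x,g^*)$. Hence $h(g^*,c,e_2)=3$, $a$ is pure, and $A\not\subseteq\cl(g^*,e_2)$.

Clean $a$ as well. Then $P(c)$ still spans $Y$, unless $c\in\cl(r,e_1)$ and $e_1$ now lands on $r\in U$. In that event $a$ has landed on $r$, with $W(a)=\cl(r,n')$, and $B\subseteq\cl(x,r,a)$. So $n'$ is pure by (\ref{eq:trade}), and we clean $n'$ instead. This makes $a$ generic and moves $e_1$ off $r$.

Now $x,g^*,c$ are independent and $P(e_2)$ spans $Y$. If $c\in A$, then $A$ spans the plane. Otherwise $A$ contains an interior item $f$ of $\cl(g^*,c)$. We put $e_2$ at the direction of $xf$, which differs from the direction $e_1$ of $xg^*$. Both cases give a solution.
\end{IEEEproof}

By Claims~\ref{c:untied} and~\ref{c:leak}, the inclusions (\ref{eq:tied}) hold in $\cN$ for no $u\in U$ and $a_1,a_2\notin U\cup L$. Also, on any line of $\cC_0$ other than $Y$, the items that do not land form a line of $\cN$. So $\cC_0$ is a solution if the span of $A$ in $\cC(\emptyset)$ contains $x$. Otherwise Claim~\ref{c:ladder} applies with $Q=A$ and $D=x$, and there are two cases.

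\medskip
{\bf Case I:} {\it There is a merge $(z,b)$.}

If $z=x$, take $b$ as late as possible among such merges. Let $\cN'$ be obtained by identifying $b$ with $z$. Every line of $\cN'$, as a set of items of $\cN$, has $h\le 2+h(b\mid z)<3$. So $B$ is not on a line through $x$, and Claim~\ref{c:t2} applies to $\cN'$. We mark its codes and its line $L'$ with primes. Closures are taken in $\cN$, except that $\ell_1,\ell_2$ belong to $\cN'$.

A code $\cC'(K)$ that satisfies $t_2$ solves $\cN$ if the span of $P(b)$ contains $z$ and $A$ has a dirty item. These two conditions can fail only as follows.

(G1) The first holds if $z$ is clean. If $z=x$, it fails only when $P(b)$ is clean. For any other dirty $z$, it fails only when $P(b)$ sits at one clean point, an interior item of $W(b)$ having landed on a generator.

(G2) If $A$ is clean, then either $A\subseteq\cl(Y,K)$, or $z\in\cl(Y,K)$ and $A\subseteq\cl(Y,K,b)$. Neither is possible if $K$ is pure or if $h(Y,K,z,b)<3$.

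Suppose that $\cN'$ is not tied. If $L'=\emptyset$, then $\cC_0'$ solves $\cN$. If $z\in L'$, then $z$ is clean and $h(L',Y)<3$, with the same result. Otherwise $L'=L$ and $b\notin L$. The failures in (G1) are then excluded, since $b$ is not pure when $z=x$, and by Claim~\ref{c:leak}. So $\cN'$ is tied, with data $u,a_1,a_2$. The same reasoning shows that $A$ has a dirty item in $\cC_0'$.

{\bf Case IA:} {\it $z$ is clean in $\cC_0'$.}

Suppose that $z$ is at $u$. Then $A$ is on the line $xu$, and the dirty paths from $x$ to $A$ stay on that line. It contains no $a_j\neq x$, so $\cC_j'$ solves $\cN$ for any such $a_j$.

Otherwise $z\notin\ell_1\cup\ell_2$, so (\ref{eq:tied}) holds in $\cN$. Hence $u\notin U$. This means that $z\in U$, $b\notin U$, and $u\in\cl(U,b)\setminus\cl(z,b)$. In $\cN'$, the paths from $x$ to $A$ stay in $T=\cl(x,z,b)$. So some $\cC_j'$ works unless $a_1,a_2\in T$.

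If $a_1,a_2\in T$, code $\cN$ as in $\cC_0$, but let $b$ and its ancestors outside $U$ use no item of $U$ except $z$. The items of $T$ are then distinct points of $xz$, so $t_1$ is satisfied. The item $u$ is dirty and off this line. Hence $u$ and $a_2$ are independent modulo $e_1$, and $t_2$ is satisfied by (\ref{eq:gen}).

Up to this point we have not used the bound $h(x,p,b)\le2$.

{\bf Case IB:} {\it $z$ is dirty in $\cC_0'$.}

Now $u\in U$ and $L'=L$. Since (\ref{eq:tied}) fails in $\cN$, $z$ lies on exactly one of the two lines, say $\ell_k$. Let $j$ be the other index, $a=a_j$ and $P'=P(e_k)\setminus\{e_j\}$. For the same reason,
\begin{equation}\label{eq:rank}
P'\not\subseteq\cl(u,n)\quad\text{for every item }n.
\end{equation}
In particular, $e_k$ is a descendant of $b$. If $j=1$, then $e_1$ does not leak, by Claim~\ref{c:leak}. So no item before $b$ has a proper ancestor in $L$.

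If $h(a\mid Y)=1$, then (\ref{eq:trade}) shows that $u,a_k,b$ determine $Y$, while $h(u,a_k,b)<3$. So $a_k\neq x$, and $\cC_k'$ solves $\cN$. We may thus assume that $h(a\mid Y)<1$. Then $a$ is not essential.

By (\ref{eq:gen}) and Menger's theorem, there is a path $R$ from $u$ through $\ell_j\setminus\{a\}$ and $e_j$ to $t_2$ that is disjoint from some path from $e_k$ to $t_2$. A path from $x$ that meets $R$ also meets $a$ or $L$. For $r\in U\setminus\{u\}$, define a code $\cC^r$ of $\cN$ as follows. Route independent symbols to $u$ and $r$, and forward $u$ along $R$. The other items outside $U$ mix generically, ignoring parents in $R$ and in $U\setminus\{r\}$. The item $e_k$ is cleaned and forwarded to $t_2$. This code satisfies $t_2$ if $P'$ spans the line $xr$.

{\it Case IB(i): $p=u$.} Then $P'\subseteq\cl(x,u,b)$, and $a$ is pure by Claim~\ref{c:exact}(i). So $\cC_j'$ works, unless $z\ne x$, $W(b)=\cl(u',z)$ with $u'\in U$, and $b\in\cl(u',a)$. In that event $b$ is pure, so $h(Y,z,b)<3$. Clean $z$ instead of $a$. It lands on $u\neq u'$, so $a$ is a generic point of $Y$, and we have a solution.

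{\it Case IB(ii): $p\neq u$ and $z\neq x$.} Then $x\notin\ell_k$. The code $\cC_k'$ makes $z$ clean, so it must also make $A$ clean. The only item it can clean on the line $xp$ of $\cN'$ is $z$, and $A\not\subseteq\cl(z,b)$. Therefore $z=a_k$ is interior to $\cl(x,p)$, $p\in U$, and $A\subseteq\cl(p,z,b)$. The code $\cC_j'$ must fail too, and it can do so in two ways.

First, it may make $A$ clean. As $a$ is not essential, (G2) gives $z\in\cl(Y,L,a)$. So a path from $x$ to $t_1$ that avoids $a$ and $L$ also avoids $z$ and $R$, and passes through $b$. In $\cC^p$ the items $p,z,b$ are therefore at three distinct points. Then $A$ spans $xp$, and so does $P'\subseteq\cl(u,z,b)$ by (\ref{eq:rank}). This is a solution.

Second, we may have $W(b)=\cl(u',z)$ with $u'\in U$ and $b\in\cl(u',a)$. Then $A\subseteq\cl(p,u',z)$, so $h(z\mid Y)=1$. If $h(p,u')=2$, submodularity applied to $\{u',z,b\}$ and $\{x,p,z,b\}$ gives $h(z,b)=1$. Then $h(a\mid Y)\ge h(b\mid Y)=1$, a contradiction. So $h(p,u')<2$, and identifying $p$ and $u'$ puts $A$ on the line $xp$. For this merge the earlier item is clean, and the argument up to the end of Case IA solves $\cN$.

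{\it Case IB(iii): $p\ne u$ and $z=x$.} Then $P'\subseteq T=\cl(u,x,b)$. The code $\cC_j'$ must make $P(b)$ clean. Hence $a$ is interior to $W(b)=\cl(x,r)$, where $r\in U\setminus\{u\}$, and every path from $x$ to $b$ meets $a$.

In $\cC^r$ the points $x$ and $b$ differ, so $t_2$ is satisfied by (\ref{eq:rank}). The set $A$ has a dirty item, so it must span a single point. Let $g$ be the first item at that point. Every path from $x$ or $r$ to $t_1$ that the code uses passes through $g$. Putting $v_g=x$ satisfies $t_1$, so it suffices to show that $g$ is not an ancestor of $e_k$.

Let $E=\cl(x,p,b)$, and consider any path from $b$ to $A$ inside $E\setminus\{p\}$. It could enter $R$ only through $e_k$. Then $p$ would cut both $R$ and a path from $u$ to $e_k$ inside $T\setminus\{x,b\}$, although these share only $u$. So the path avoids $R$. Since $x$ and $r$ have paths to $b$ that meet only at $b$, the path contains $g$.

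If $g\in\cl(x,b)$, then $A\subseteq\cl(x,p,g)$, and $g=b$ by the choice of $b$. This makes $a$ essential, a contradiction. Suppose that $g\notin\cl(x,b)$ is an ancestor of $e_k$. Then $g\in T$, and a path from $u$ to $g$ inside $T\setminus\{x,b\}$ must meet $p$. So $p$ is nonzero in $\cC^r$, and $E$ misses $R$. Every path from $x$, $p$ or $b$ to $A$ inside $E$ then meets $g$. Hence $A=\{g\}$, contrary to (R3).

\medskip
{\bf Case II:} {\it There is an alignment $(\Lambda,m)$.}

Let $m'$ be the leader of $\Lambda$, and put $S=\cl(\Lambda,m)\supseteq A$. We have $m\notin U$, since otherwise $m'\in W(m)=Y$. As $h(S)\le2$, the set $S$ does not contain both $e_1$ and $e_2$. It follows that $S$ misses $L^\circ$ unless $m\in L^\circ$. The terminal $t_1$ is satisfied whenever $S$ lies on one line, dirty items are distinct, and $A$ has a dirty item.

{\bf Case IIA:} {\it $m\in L^\circ$.}

In $\cC_0$, put $m$ at the direction of $\Lambda$. This is a solution unless some $e\in\{e_1,e_2\}$ is at that point. Since $L$ misses $\Lambda$, this means that $e$ has landed on $m'$. In that case take a dirty $g\in A$, which is interior to $\Lambda$, and put $v_g=x$ instead. Nothing changes modulo $m'$, so $e'$ stays off $m'$. The item $e$ can stay at $m'$, because $P(e)\not\subseteq\cl(x,g)$. This is a solution.

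{\bf Case IIB:} {\it $m\notin L$.}

{\it Case IIB(i): $m$ is clean in $\cC_0$.} Then $m\in\cl(U,e_1)$, so $e_1$ leaks and does not land. Put $m$ at the direction of $\Lambda$. The proof of Claim~\ref{c:t2} shows that $t_2$ is satisfied unless this point is $e_1$. So $e_1\in\Lambda$ and $h(e_1,m)=1$. Tracing back from $e_2$ leaves two possibilities.

The first is $P(e_2)\subseteq\cl(e_1,m,n)$ with $n\notin S$ dirty. Then $n$ is pure and $h(e_1,n)=2$, so $n\notin P(e_2)$ by (R6). Hence $n$ has a child in this closure, outside $L\cup S$, that is a descendant of $e_1$. This child reaches $t_1$, necessarily through $m'$ or $m$. That is impossible, because $m'$ is not later than $e_1$ and $m\in\cl(U,e_1)$.

The second is $P(e_2)\subseteq\cl(p,q,m)$, where $p,q$ generate $W(e_1)$. Then $p,q$ determine $Y$. Apply Claim~\ref{c:t2} with $\{p,q\}$ in place of $B$, and put $m$ at the generic clean point $e_1=m'$. Then $P(e_2)$ spans $Y$, and we have a solution.

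{\it Case IIB(ii): $m$ is dirty in $\cC_0$.} Put $m$ at a generic point of $\Lambda$ in the span of its parents, and continue as in $\cC_0$. By (F3) and the definition of an alignment, this is a new dirty point.

Apply Claim~\ref{c:conc} to the points before $m$. Generic clean points may be listed first, since their positions do not depend on earlier choices. If $P(e_1)$ spans a line determined before $m$ by two dirty items, its direction is the special point. The claim shows that $m$ lies on no line through two earlier points except $\Lambda$ and $W(m)$. If instead $m$ is the second item on the line spanned by $P(e_1)$, take the direction of any earlier line as the special point. The claim then shows that the two directions differ.

So the proof of Claim~\ref{c:t2} applies, with $S$ as the set of items on $\Lambda$. Since $B\not\subseteq S$, the terminal $t_2$ fails only if $e_1,e_2$ land on one $u\in U$. Exactly one of their two lines is $\Lambda$, because (\ref{eq:tied}) fails in $\cN$. Thus
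\[
u=m',\quad P(e')\setminus\{e\}\subseteq S,\quad P(e)\subseteq\cl(u,e',a),
\]
with $a\notin S$. By Claim~\ref{c:exact}, $a$ is pure and $a\notin P(e)$. So $a$ has a child $f\in\cl(u,e',a)$ outside $L\cup S$. Whether or not $f$ reaches $t_1$, (R4) shows that it has a path into $S$. Hence $f$ is an ancestor of $m$.

Clean $a$ as well, and place $m$ on $\Lambda$ again. If $P(m)$ spans $Y$, or if $m$ gets a new dirty point, then $e'$ can be put at $u$ while $e$ is off $u$. This is a solution. Otherwise $a$ has landed on some $u'\in U$, and $P(m)\subseteq\cl(z,u',a)$ with $z\in\Lambda$. This is impossible, since a path from $f$ to $m$ meets none of $z,u',a$, and $f\notin\cl(z,u',a)$ unless $z=u$. If $z=u$, then $P(m)$ is clean, and it spans $Y$ because it has an ancestor $f$ off the point $u'$.

{\bf Case IIC:} {\it $m=e\in\{e_1,e_2\}$.}

Here $e'\notin S$. The item $e$ leaks, so it does not land. In $\cC_0$, the span of $P(e)$ therefore contains $Y$, or is a line with dirty generators $c$ and $b$, in this order.

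{\it Case IIC(i): $m'\notin U$, and either $m'$ is dirty or the span contains $Y$.} If the span contains $Y$, put $e$ at the direction $o$ of $\Lambda$. Otherwise give the lines $xm'$ and $cb$ a common direction $o$, by moving the later of $m'$ and $b$ within the span of its parents. By (F3) the moved item gets a new dirty point, and $e$ falls on $o$.

Any line through $o$ whose first two items are dirty is one of these lines. So if $e'$ fell on $o$, tracing back would put $P(e')$ inside $S$, $\cl(c,b)$ or some $\cl(e,n)$. All three are impossible, and we have a solution.

{\it Case IIC(ii): $m'=D\in U$.} Then $h(D,e)=1$, and $e'$ does not leak. Put $Q=P(e)$, delete $L^\circ$, and identify $e$ with $D$. Now $A\subseteq\cl(x,D)$. We need a code in which the span of $Q$ contains $D$, the item $e'$ is clean and off $D$, and $A$ has a dirty item. If the line $De'$ is not $Y$, let $n$ be its leader. It is pure, and cleaning it takes care of $e'$.

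\emph{Suppose that $n$ is an ancestor of $e$.} If $e'\in Q$, then after cleaning $n$ the span of $Q$ contains $Y$. For $n=e'$ this is Claim~\ref{c:untied}. For $n\neq e'$ it holds because $e'$ is generic and $Q$ has two more items.

If $e'\notin Q$, then (R4) gives a common parent $s\in\cl(D,n)$ of $e$ and $e'$. By (R6), $h(D,s)<2$. So $s\neq n$ and $e'\notin\cl(D,s)$. Cleaning $n$ and putting $s$ at $D$ gives a solution.

\emph{Suppose that $n$ is not an ancestor of $e$, or that $e'\in U$.} We are done if the generic span of $Q$ contains $D$. Otherwise apply Claim~\ref{c:ladder} to $Q$ and $D$.

Given a merge $(z,b)$, identify $b$ with $z$. The new line $De'$ is not $xD$, because $h(x,D,e')=3$. Clean its leader if the line is not $Y$. Either that leader is $n$, or the line contains $z$, which is then clean. So the span of $P(b)$ contains $z$, by (G1). The set $Q$ has two items on a line through $D$, so its span contains $D$. Finally, $A$ has a dirty item. Otherwise $A\subseteq\cl(D,b)$ with $z=D$, whereas $h(D,b)<2=h(x,D)$.

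Given an alignment $(\Lambda_1,m_1)$, put $m_1$ on $\Lambda_1$. All points stay distinct, so $Q$ spans $\Lambda_1$. If $e'\notin\cl(\Lambda_1,m_1)$, clean $n$. If $e'$ is in this closure and $\Lambda_1=Y$, it is already clean.

In the remaining case $\Lambda_1=\cl(D,m_2)$ determines $Y$ together with $m_1$, so $m_1$ and $m_2$ are pure. Clean both instead; neither lands on $D$. This works unless $Q\subseteq\cl(m_1,m_2)$. But then $m_1,m_2$ determine $Y$, and we apply Claim~\ref{c:t2} with $\{m_1,m_2\}$ in place of $B$. Then $Q$ spans $Y$. The item $e'$ is clean and off $D$, because it depends on both $m_1$ and $m_2$.

{\it Case IIC(iii): $m'=D\notin U$ is clean in $\cC_0$, and $P(e)$ spans a line other than $Y$.} Then $e=e_2\in A$, $D\in\cl(U,e_1)$, $h(D,e_2)=1$, and $e_1$ does not land. With the other coefficients fixed, write $v_{e_2}=\zeta+\tau v_D$. Here $\zeta\neq0$, since $e_2$ does not land. If $\zeta$ is independent of $v_{e_1}$, taking $v_D$ to be a generic multiple of $\zeta$ gives a solution.

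Otherwise trace back with $v_D=0$. Then $P(e_2)$ lies in some $\cl(D,e_1,n)$, or in $\cl(D,p,q)$, where $p,q$ generate $W(e_1)$. The children of $e_1$ outside $L$ reach $t_1$ through $D$. So inside either closure $e_1$ has no path to $e_2$ that avoids $D$. The first alternative would thus make $e_2$ land on $D$, and the second holds.

If $x\notin\{p,q\}$, do not use $x$ at the ancestors of $e_1$. Then $p,q,e_1,D$ are distinct clean points and $P(e_2)$ spans $Y$. Putting $e_2$ at $D$ gives a solution.

If $p=x$, do not use $x$ at $q$ or its ancestors. Then $q$ is a clean point not occupied by $U$, and $D$ is another clean point. Regard $\cl(x,q,D)$ as an instance with source items $x,q,D$. We have $h(x,q,D)=3$, and in this instance $n=e_1$ is not an ancestor of $e_2$. So the second half of Case IIC(ii) applies.

Only its last case used the values of $h$ on $Y$, and that case cannot arise here. Indeed, $e_1\in\cl(\Lambda_1,m_1)$ would require both $m_1$ and an item of $\Lambda_1$ to lie on the line $xq$. Then $W(m_1)=\cl(x,q)$ would meet $\Lambda_1$.

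In every case $\cN$ has a solution. This contradiction completes the proof of Theorem~\ref{th:main}.

\section{Proof of Theorem~\ref{th:ex}}\label{sec:ex}
An instance gives a network in which every item is an edge, whose tail is joined by further edges to the heads of its parents. The edges $x,y_1,y_2$ are the only ones leaving the sources. In a linear solution they carry invertible functions of the messages, so we may take them to be the messages. We write $e\leftarrow(f,g)$ for $P(e)=\{f,g\}$. In both examples $B=\{e_1,e_2\}$, so $e_1$ and $e_2$ must be clean.

\subsection{Characteristic two does not suffice}
Let $a\leftarrow(x,y_1)$, $b\leftarrow(a,y_2)$, $c\leftarrow(b,y_1)$, $e_1\leftarrow(a,c)$, $e_2\leftarrow(b,x)$ and $A=\{c,y_2\}$.

The only path from $x$ to $t_1$ passes through $a,b,c$. So any linear solution can be normalized to $a=x+My_1$, $b=x+My_1+Ny_2$ and $c=x+Ny_2$, with square matrices $M,N$. Then $e_1$ is a function of $My_1-Ny_2$, and $e_2$ is a function of $My_1+Ny_2$. In characteristic two these coincide, and $t_2$ fails. In odd characteristic, $M=N=1$ is a solution.

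\subsection{Scalar codes do not suffice}
Let $a\leftarrow(x,y_1)$, $c\leftarrow(x,y_2)$, $b\leftarrow(a,c)$, $p\leftarrow(b,y_1)$, $q\leftarrow(b,y_2)$, $e_1\leftarrow(a,q)$, $e_2\leftarrow(c,p)$ and $A=\{p,q\}$. Consider a scalar solution over a field. The item $b$ is dirty.

If $a$ is clean, then $e_2$ is a multiple of $y_1$, so $q$ must be a multiple of $y_2$. Then $t_1$ forces $p$ to be a multiple of $c$, and $e_2=0$. So $a$ is dirty, and by symmetry so is $c$. If $p$ is clean, then $t_1$ forces $q$ into the span of $x,y_1$, and both $e_i$ are multiples of $y_1$. So $p$ and $q$ are dirty too.

After scaling, $a=x+\alpha y_1$, $c=x+\gamma y_2$, $b=\lambda a+(1-\lambda)c$, and
\[
p=x+\xi y_1+(1-\lambda)\gamma y_2,\qquad q=x+\lambda\alpha y_1+\eta y_2 .
\]
The terminal $t_1$ needs $\xi\eta=\lambda(1-\lambda)\alpha\gamma$. This makes $a-q$ and $p-c$ dependent, so $t_2$ fails.

Over the quaternions, take $\alpha=\gamma=1$, $\lambda=\mathbf i$, $\xi=-\mathbf k$ and $\eta=-\mathbf j-\mathbf k$. Then
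\begin{gather*}
p-\mathbf jq=(1-\mathbf j)x,\qquad a-q=(1-\mathbf i)(y_1+\mathbf ky_2),\\
p-c=-\mathbf k(y_1-\mathbf jy_2).
\end{gather*}
So the network has a matroid solution, and Theorem~\ref{th:main} applies.

\section{Conclusion}\label{sec:conc}
A directed acyclic double-unicast network with unit-capacity edges supports the rate-pair $(1,2)$ exactly when it has a matroid solution. At this rate the Shannon inequalities give an exact converse, and linear codes of length two are optimal. We have not obtained a polynomial-time test, or a single prime that works for all such networks. The rate-pairs $(1,3)$ and $(2,2)$ are not covered by our argument.

\begin{thebibliography}{99}
\bibitem{acly} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{lyc} S.-Y. R. Li, R. W. Yeung, and N. Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
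\bibitem{km} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, 2003.
\bibitem{ws} C.-C. Wang and N. B. Shroff, ``Pairwise intersession network coding on directed networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{sd} S. Shenvi and B. K. Dey, ``A simple necessary and sufficient condition for the double unicast problem,'' arXiv:0909.5268, 2009.
\bibitem{katw} S. Kamath, V. Anantharam, D. Tse, and C.-C. Wang, ``The two-unicast problem,'' arXiv:1506.01105, 2015.
\bibitem{yeung} R. W. Yeung, \emph{Information Theory and Network Coding}. Springer, 2008.
\bibitem{fc} M. Fahim and V. R. Cadambe, ``Linear network coding for two-unicast-$Z$ networks: A commutative algebraic perspective and fundamental limits,'' arXiv:1705.02704, 2017.
\bibitem{hr} S. Huang and A. Ramamoorthy, ``A note on the multiple unicast capacity of directed acyclic networks,'' arXiv:1101.3285, 2011.
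\bibitem{song} W. Song, R. Feng, K. Cai, and J. Zhang, ``Network coding for two-unicast with rate (1,2),'' in \emph{Proc. IEEE ISIT}, 2012, pp. 1912--1916.
\bibitem{dfz} R. Dougherty, C. Freiling, and K. Zeger, ``Networks, matroids, and non-Shannon information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{pvz} R. A. Pendavingh and S. H. M. van Zwam, ``Representing some non-representable matroids,'' arXiv:1106.3088, 2011.
\bibitem{esg} S. El Rouayheb, A. Sprintson, and C. Georghiades, ``On the relation between the index coding and the network coding problems,'' arXiv:0802.0179, 2008.
\bibitem{lov} L. Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983, pp. 235--257.
\end{thebibliography}

\end{document}
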